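# The Price of Delay at the Worst Node in Distributed Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much fixed communication delays can cost an individual node in distributed dual averaging. On rapidly mixing networks with $n$ nodes and delays at most $B$, the error that can be guaranteed at every node after a large number $T$ of iterations has exact order $B^{1/2}\min\{n,B^3\}^{1/4}/\sqrt T$. On large networks the delay exponent is therefore $5/4$. The upper bound holds for every norm and proximal function. The lower bound holds on a complete graph, with Euclidean projections, for every non-increasing step size sequence. In contrast, the average node achieves $O(\sqrt{B/T})$, and so does every node of the distributed projected subgradient method. Delays thus separate dual from primal averaging by a polynomial factor.

## I. INTRODUCTION

This paper finds the sharp dependence of distributed dual averaging [1] on fixed communication delays. Tsianos and Rabbat [2] proved that under such delays the running average of *every* node converges at rate $O(T^{-1/2})$. We ask whether the nodes share the cost of the delays equally. Can delays leave one node far behind the others, even when all weights are symmetric? If so, how far?

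The question matters because each node of a consensus-based method uses its own estimate. Without delays, all nodes of a rapidly mixing network attain the centralized rate up to logarithmic factors [1]. With delays, the dual variables can carry a long-lived oscillation. A node whose links have different delays averages this oscillation out *before* projecting, and the projection of an average can be much worse than the average of the projections.

We measure this effect exactly. Let $L$ be the Lipschitz constant and $R^2$ a bound on the proximal function at the optimum. If the delay-free network mixes in a bounded number of steps, the best guarantee for the worst node is, for large $T$,

$$\Theta\Big(RL\,\frac{B^{1/2}\min\{n,B^3\}^{1/4}}{\sqrt T}\Big)$$

(Theorems 1 and 3). We also prove that primal averaging, which [2] proposes for future study, has error $O(RL\sqrt{B/T})$ at every node (Theorem 2).

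The closest earlier results are upper bounds. The constant in [2] contains the factor $(n+b)^{3/2}/n$, where $b$ is the total delay, and a spectral quantity studied further in [3]. The push-sum analysis of [4] allows time-varying graphs but is exponential in the delay. For continuous-time primal averaging with uniform delays, Doan, Beck and Srikant [5] obtain a bound containing $nB^3\log T/\sqrt T$. They also observe in simulation that delays hurt dual averaging more. Without delays, Colla and Hendrickx [7] find numerically that the worst agent's error in EXTRA grows with $n$, and [8] identifies a federated setting that favors dual over primal averaging. Methods that use inner loops [9] or forward individual subgradients [10] are not subject to our lower bound, which concerns the algorithm of [1], [2].

Section II recalls the algorithms. Section III proves the upper bounds and Section IV the lower bound. Section V discusses consequences, and Section VI concludes.

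## II. DISTRIBUTED DUAL AVERAGING

A network of $n$ nodes minimizes $f=\frac1n\sum_i f_i$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$ containing $0$. Each $f_i$ is convex and $L$-Lipschitz for a norm $\|\cdot\|$. Node $i$ uses subgradients $g_i(t)\in\partial f_i(x_i(t))$ with $\|g_i(t)\|_*\le L$. The proximal function $\psi$ is 1-strongly convex, with $\psi\ge0=\psi(0)$. Some minimizer $x^*$ satisfies $\psi(x^*)\le R^2$, and we write $f^*=f(x^*)$.

Let $P$ be the consensus matrix and $b_{ij}$ the delay of messages from $j$ to $i$. All variables are zero at times $t\le0$. For $t\ge0$, distributed dual averaging with step sizes $a(t)>0$ performs

$$z_i(t+1)=\sum_jP_{ij}z_j(t-b_{ij})+g_i(t),\qquad x_i(t+1)=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle z_i(t+1),x\rangle+\frac{\psi(x)}{a(t)}\Big\}.\tag{1}$$

Node $i$ outputs $\hat x_i(T)=\frac1T\sum_{t=1}^Tx_i(t)$. This is the algorithm of [2] with its relay nodes eliminated. For doubly stochastic $P$ the gradient weights of [2] are all equal, and we absorb them into $a(t)$.

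For the Euclidean norm and $\psi=\frac12\|\cdot\|_2^2$ we also consider primal averaging [6] with the same delays:

$$x_i(t+1)=\operatorname{Proj}_{\mathcal X}\Big(\sum_jP_{ij}x_j(t-b_{ij})-a(t)g_i(t)\Big).\tag{2}$$

Let $\psi^*(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x\rangle-\psi(x)\}$. Its gradient is 1-Lipschitz. For $u\in\mathcal X$, the Fenchel coupling [11] is $F(\theta,u)=\psi^*(\theta)+\psi(u)-\langle\theta,u\rangle$. It is convex in $u$, vanishes at $u=\nabla\psi^*(\theta)$, and satisfies the standard inequalities

$$F(\theta,u)\ge\tfrac12\|\nabla\psi^*(\theta)-u\|^2,\tag{3}$$

$$F(\theta',u)\le F(\theta,u)+\langle\theta'-\theta,\nabla\psi^*(\theta)-u\rangle+\tfrac12\|\theta'-\theta\|_*^2.\tag{4}$$

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## III. ANALYSIS WITH DELAYS

### A. Fixed Delay Model

We assume that $P$ is irreducible and doubly stochastic with $P_{ii}\ge1/2$. The delays satisfy $b_{ij}\in\{0,\dots,B\}$ and $b_{ii}=0$, where $B\ge1$. Define

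$$N=\min\Big\{k\ge1:\ (P^k)_{ij}\ge\frac1{2n}\ \ \forall i,j\Big\},\qquad M=1+\frac1n\sum_{i,j}P_{ij}b_{ij},\qquad h=\min\{n,B^3\}^{1/2}.$$

Thus $M\le2B$ measures the average delay. The mixing time $N$ does not involve the delays, and $N\le\lceil\log(2n)/(1-\sigma_2(P))\rceil$, where $\sigma_2$ is the second singular value.

Let $J=\frac1n\mathbf 1\mathbf 1^\top$ and $Z=\sum_{k\ge0}(P^k-J)$. We have $P^N=\frac12J+\frac12P'$ with $P'$ doubly stochastic. Hence the absolute row and column sums of $P^k-J$ are at most $2\cdot2^{-\lfloor k/N\rfloor}$, and

$$Z(I-P)=I-J,\qquad \max_i\sum_j|Z_{ij}|\le4N,\qquad\max_j\sum_i|Z_{ij}|\le4N.\tag{5}$$

Rescale so that $R=L=1$. Then $\|x^*\|\le\sqrt2$ and $f(0)-f^*\le\sqrt2$. In this section $T\ge(NB)^{12}$, and the step size is the constant $\alpha=N^{-1}\sqrt{M/(\kappa T)}$ with $\kappa\in\{1,h\}$. These choices give

$$T\alpha^2N^2\le M,\qquad \alpha N^2B^2\le2,\qquad N^4B^5/T\le\alpha.\tag{6}$$

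To treat both algorithms together, put $\theta_i=-\alpha z_i$ for (1) and $\theta_i=x_i$ for (2). In both cases $x_i(t)=\nabla\psi^*(\theta_i(t))$ and

$$\theta_i(t)=\sum_jP_{ij}\theta_j(t-1-b_{ij})+r_i(t),\qquad\|r_i(t)\|_*\le\alpha,\tag{7}$$

with $r_i(t)=0$ for $t\le0$. The *backward walk* moves from the pair $(i,t)$ to $(j,t-1-b_{ij})$ with probability $P_{ij}$. By (7), $\theta_i(t)$ is the expected sum of $r$ along the walk started at $(i,t)$.

### B. Convergence of the Average Node

We start with two lemmas. The first bounds the disagreement of the variables $\theta_i$.

**Lemma 1:** Let $D=N(B+1)$. If $|t-s|\le D$, then $\|\theta_i(t)-\theta_j(s)\|_*\le\Delta:=C\alpha N^2B^2$.

*Proof:* It suffices to couple the two backward walks so that they reach a common pair after $O(D^2)$ moves in expectation. From that pair on they coincide, and each earlier move contributes at most $\alpha$. We repeat the following attempt, which starts from a time gap of at most $D$.

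First, both walks make $N$ moves, coupled to end at the same node with probability at least $1/2$. The gap is now at most $2D$.

If the nodes agree, write $P=\frac12I+\frac12(2P-I)$ and proceed in rounds. In a round the walks make $G$ and $G'$ self-loops, followed by a common move drawn from $2P-I$. Both $G$ and $G'$ must equal $k\ge0$ with probability $2^{-k-1}$. We let $(G,G')$ equal $(0,1)$ and $(1,0)$ with probability $1/4$ each, and let $G=G'$ otherwise. The gap is then a lazy simple random walk, which we stop at $0$ or $4D$. It stops at $0$ with probability at least $1/2$, and the expected number of rounds is at most $8D^2$. Each round uses four moves in expectation.

If either stage fails, move only the walk with the later time until the gap is at most $D$. This takes at most $4D$ moves.

Given the past, each block of moves has the correct law for each walk. An attempt succeeds with probability at least $1/4$ and has expected cost $O(D^2)$. ∎

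The second lemma measures how much the primal variables move. Define

$$\delta_i(t)^2=\sum_jP_{ij}\|x_i(t)-x_j(t-1-b_{ij})\|^2,\qquad\delta(t)^2=\frac1n\sum_i\delta_i(t)^2.$$

Let $\bar\delta_i$ and $\bar\delta$ be their root mean squares over $1\le t\le T$. Since $P_{ii}\ge1/2$,

$$\|x_i(t)-x_i(t-1)\|\le\sqrt2\,\delta_i(t).\tag{8}$$

As in [5], we use an energy that includes the messages in transit:

$$\mathcal E(t,u)=\frac1n\sum_{i,j}P_{ij}\sum_{s=t-b_{ij}}^tF(\theta_j(s),u).$$

Its weights sum to $M$, and $\mathcal E(0,u)=M\psi(u)$.

**Lemma 2:** For $t\ge1$ and $u\in\mathcal X$,

$$\mathcal E(t,u)\le\mathcal E(t-1,u)-\alpha\Big[\frac1n\sum_if_i(x_i(t))-f(u)\Big]-\frac{\delta(t)^2}8+18\alpha^2.\tag{9}$$

*Proof:* Fix $i$. Write $\theta'_j=\theta_j(t-1-b_{ij})$, $v=\sum_jP_{ij}\theta'_j$, $y=\nabla\psi^*(v)$ and $g=g_i(t-1)$. Then $\|x_i(t)-y\|\le\alpha$ and

$$F(\theta_i(t),u)\le F(v,u)-\alpha\langle g,y-u\rangle+\alpha^2/2.$$

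For (1) this is (4). For (2) it follows from nonexpansiveness of the projection, because $F(\theta,u)=\frac12\|\theta-u\|^2$ for $\theta\in\mathcal X$.

The difference $\sum_jP_{ij}F(\theta'_j,u)-F(v,u)$ does not depend on $u$. Evaluating it at $u=y$ and using (3) shows that it is at least $\delta_i(t)^2/4-\alpha^2/2$. Convexity of $f_i$ and (8) give

$$\langle g,y-u\rangle\ge f_i(x_i(t))-f_i(u)-2\sqrt2\,\delta_i(t)-\alpha.$$

Combine these three estimates, use $2\sqrt2\alpha\delta_i\le\delta_i^2/8+16\alpha^2$, and average over $i$. Since the columns of $P$ sum to one, the average of $F(\theta_i(t),u)-\sum_jP_{ij}F(\theta'_j,u)$ is $\mathcal E(t,u)-\mathcal E(t-1,u)$. ∎

We first deduce that the iterates are bounded. Lemma 1 gives $\frac1n\sum_if_i(x_i(t))\ge f^*-\Delta$. By (9) and (6), $\mathcal E(t,x^*)\le M+CT\alpha\Delta\le CMB^2$ for $t\le T$. So some $F(\theta_j(s),x^*)$ with $t-B\le s\le t$ is at most $CB^2$. By (3) and Lemma 1,

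$$\|x_i(t)\|\le CB\qquad\text{for all } i \text{ and all } t\le T.\tag{10}$$

For a 1-Lipschitz function $\ell$, let $A_i(\ell)=\frac1T\sum_{t=1}^T\ell(x_i(t))$ and $\bar A(\ell)=\frac1n\sum_iA_i(\ell)$. By (10), shifting a time average by at most $B+1$ steps changes it by at most $CB^2/T\le C\alpha$. Hence $|A_j(\ell)-\sum_kP_{jk}A_k(\ell)|\le\bar\delta_j+C\alpha$, and (5) yields

$$|A_i(\ell)-\bar A(\ell)|\le\sum_j|Z_{ij}|(\bar\delta_j+C\alpha).\tag{11}$$

Taking $\ell=f_i$ and averaging over $i$ gives

$$\bar A(f)-\frac1n\sum_iA_i(f_i)\le CN(\bar\delta+\alpha).\tag{12}$$

Now sum (9) with $u=x^*$ and add (12):

$$\bar A(f)-f^*\le\frac M{\alpha T}+CN(\bar\delta+\alpha)-\frac{\bar\delta^2}{8\alpha}\le\frac M{\alpha T}+C\alpha N^2.\tag{13}$$

### C. Convergence of Every Node

For the worst node we need a bound on $\bar\delta$ that is free of the initial energy $M$. We obtain it with a moving comparison point, an idea from last-iterate analysis [12], [13].

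**Lemma 3:** $\bar\delta\le C\alpha N$.

*Proof:* Let $\bar x(t)=\frac1n\sum_ix_i(t)$ and $\beta=N^{-4}B^{-5}$. Define $u(0)=0$ and $u(t)=(1-\beta)u(t-1)+\beta\bar x(t)$. Lemma 1, (4) and convexity in $u$ give $\mathcal E(t,\bar x(t))\le M\Delta^2/2$. Therefore

$$\mathcal E(t,u(t))\le\mathcal E(t,u(t-1))+\beta M\Delta^2/2\le\mathcal E(t,u(t-1))+C\alpha^2.$$

Convexity of $f$ gives $\beta[f(u(t-1))-f(\bar x(t))]\le f(u(t-1))-f(u(t))$. Summing and using (6),

$$\frac1T\sum_{t=1}^Tf(u(t-1))\le\bar A(f)+\frac{\sqrt2}{\beta T}\le\bar A(f)+\sqrt2\,\alpha.$$

Sum (9) with $u=u(t-1)$. The energies telescope from $\mathcal E(0,0)=0$, and (12) leaves $\bar\delta^2\le C\alpha N(\bar\delta+\alpha)$. ∎

Fix a node $k$. Since $\bar\delta_j\le\sqrt n\,\bar\delta$, inequality (11) gives a first estimate:

$$A_k(f)\le\bar A(f)+C\alpha N^2\sqrt n.\tag{14}$$

For an estimate independent of $n$, we stop the backward walk from $(k,t)$ at a strong uniform time [14]. Run it in blocks of $N$ moves. After a block leading from node $i$ to node $j$, stop with probability $1/(2n(P^N)_{ij})$. The number $\Gamma$ of blocks is geometric with mean 2. The final node $K$ is uniform and independent of $\Gamma$, and the elapsed time $\tau$ is at most $\Gamma D$. The law of $(\Gamma,K,\tau)$ does not depend on $t$.

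Put $\Theta=\theta_K(t-\tau)$, $X=x_K(t-\tau)$, $v=\mathbb E\Theta$ and $y=\nabla\psi^*(v)$. Optional stopping in (7) gives $\|\theta_k(t)-v\|_*\le2N\alpha$, so

$$f(x_k(t))\le f(y)+2N\alpha.\tag{15}$$

Because $f\ge f^*$ and the iterates vanish for $t\le0$,

$$\frac1T\sum_{t=1}^T\mathbb Ef(X)\le\bar A(f)+\frac{\sqrt2\,\mathbb E\tau}T\le\bar A(f)+C\alpha.\tag{16}$$

For primal averaging, $y=\mathbb EX$. Jensen's inequality then gives

$$A_k(f)\le\bar A(f)+CN\alpha\qquad\text{for (2)}.\tag{17}$$

For dual averaging we must estimate $X-y$. By (3),

$$\|X-y\|^2\le F(\Theta,y)+F(v,X)=\langle\Theta-v,X-y\rangle.$$

Since $\Theta-v$ has mean zero, we may replace $y$ on the right by $\bar x(t)$ after taking expectations. Lemma 1 gives $\|\Theta-v\|_*\le\Gamma\Delta+2N\alpha\le C\Gamma\Delta$. Thus

$$\mathbb E\|X-y\|^2\le C\Delta\;\mathbb E\big[\Gamma\,\|X-\bar x(t)\|\big].\tag{18}$$

So the error caused by the projection is at most the *geometric mean* of a dual disagreement and a primal disagreement.

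It remains to bound the primal one. Let $V_m(t)=\sum_{s=t-m+1}^t\delta(s)$. By (5) and (8),

$$\frac1n\sum_j\|x_j(t)-\bar x(t)\|\le\frac{4N}n\sum_{i,j}P_{ij}\|x_i(t)-x_j(t)\|\le CN\,V_{B+1}(t).$$

As $K$ is uniform given $\Gamma$, another use of (8) shows that

$$\mathbb E\big[\|X-\bar x(t)\|\;\big|\;\Gamma\big]\le\sqrt2\,V_{\Gamma D}(t)+CN\,V_{B+1}(t).$$

The time average of the right side is at most $C\Gamma NB\bar\delta$. By Lemma 3, the time average of (18) is therefore at most $C\Delta NB\bar\delta\le C\alpha^2N^4B^3$. Now use $f(y)\le\mathbb Ef(X)+\mathbb E\|X-y\|$, (15), (16) and the Cauchy–Schwarz inequality:

$$A_k(f)\le\bar A(f)+C\alpha N^2B^{3/2}.\tag{19}$$

Finally, $f(\hat x_k(T))\le A_k(f)$. Combining (13), (14) and (19) with $\kappa=h$, and restoring $R$ and $L$, proves our first result.

**Theorem 1:** Let $T\ge(NB)^{12}$ and $a(t)\equiv\frac R{NL}\sqrt{M/(hT)}$. Then distributed dual averaging (1) satisfies

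$$\max_k f(\hat x_k(T))-f^*\le C\,RLN\,\frac{M^{1/2}\min\{n,B^3\}^{1/4}}{\sqrt T}.$$

Taking $\kappa=1$ in (13) and (17) proves the second.

**Theorem 2:** Let $T\ge(NB)^{12}$ and $a(t)\equiv\frac R{NL}\sqrt{M/T}$. Then $C\,RLN\sqrt{M/T}$ bounds both the average error $\frac1n\sum_kf(\hat x_k(T))-f^*$ of dual averaging (1) and the error of every node under primal averaging (2).

## IV. A MATCHING LOWER BOUND

### A. The Network

Let $n\ge3$, and let $B$ exceed a large absolute constant $B_0$. Take the complete graph with

$$P_{ii}=\frac34,\qquad P_{ij}=\frac1{4(n-1)}\quad(i\ne j).$$

Here $N\le3$. Every node $i<n$ receives all messages from other nodes with delay $B$. Node $n$ receives from $\lfloor(n-1)/2\rfloor$ neighbors with delay $B'=\lfloor B/2\rfloor$, and from the rest without delay. The fraction $\lambda$ of its delayed neighbors lies in $[1/3,1/2]$.

The nodes $i<n$ will share one trajectory. Apart from the influence of node $n$, their dynamics are described by the operator

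$$\mathcal Dv(t)=v(t+1)-\tfrac34v(t)-\tfrac14v(t-B).$$

For a scalar sequence $\chi$ it obeys the product rule

$$\mathcal D(\chi v)(t)=\chi(t+1)\mathcal Dv(t)+\tfrac34[\chi(t+1)-\chi(t)]v(t)+\tfrac14[\chi(t+1)-\chi(t-B)]v(t-B).\tag{20}$$

### B. Waves with Flat Tops

We construct waves $w_k$ such that some wave is always at its maximum, while node $n$ never sees one near its maximum. The waves need only a weak forcing of one sign. The weights $p_k$ select waves that are currently at their maximum.

**Lemma 4:** There are sequences $w(t),p(t)$, $t\in\mathbb Z$, with countably many coordinates in $[0,1]$, such that:

(a) $\sum_kp_k(t)=1$ for $t\ge0$, and $\mathcal Dw(t)\ge0$ coordinatewise. If $p_k(t)>0$, then $w_k(t)=1$ and $\mathcal Dw_k(t)=0$.

(b) For $v=w$ and $v=p$, we have $\|\mathcal Dv(t)\|_2\le C/B^2$ and $\|v(t+1)-v(t)\|_2\le C/B$.

(c) $(1-\lambda)w_k(t)+\lambda w_k(t-B')\le224/225$ for all $k$ and $t$.

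(d) At most $C(1+t/B^3)$ coordinates are ever nonzero up to time $t\ge0$.

*Proof:* Near zero, $\log(4e^s-3)=4s-Q(s)$ with $Q$ analytic and $Q(s)=6s^2+O(s^3)$. For large $B$, the map $s\mapsto(2\pi\sqrt{-1}+Q(s))/(B+4)$ is a contraction of the disc $|s|\le7/B$. Its fixed point $s=-\nu+\omega\sqrt{-1}$ satisfies $e^{Bs}(4e^s-3)=1$, so $\mathcal De^{st}=0$. The fixed point equation also gives

$$(B+4)\omega=2\pi+O(B^{-3}),\qquad\nu=24\pi^2B^{-3}(1+O(1/B)).\tag{21}$$

Put $W=1/(30\nu)$ and $t_m=(m-2)W$. The coordinates are the pairs $k=(m,q)$ with $m\ge0$ and $q\in\{0,1,2,3\}$. We use three auxiliary functions:

- The cap $\phi(u)=1-(1-2u/3)_+^2$ is concave and non-decreasing, with Lipschitz derivative. It has $\phi(0)=0$ and equals 1 for $u\ge3/2$.
- The ramp $\chi_m$ is 0 before $t_m$, is 1 after $t_m+W/2$, and is linear in between.
- The bump $\zeta\ge0$ is a fixed smooth $2\pi$-periodic function supported in $[-0.3\pi,0.3\pi]$ modulo $2\pi$. Its four translates by multiples of $\pi/2$ sum to 1.

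Define

$$U_k(t)=1+e^{-\nu(t-t_m+2B)}\cos(\omega t+q\pi/2),$$

$$w_k(t)=\chi_m(t)\,\phi(U_k(t)),\qquad p_k(t)=(1-|t/W-m|)_+\,\zeta(\omega t+q\pi/2).$$

Then $\mathcal DU_k=0$, and $U_k(t)\in[0,2]$ for $t\ge t_m-2B$. Property (d) and $\sum_kp_k=1$ are immediate.

*Proof of (a).* Concavity gives $\mathcal D[\phi(U_k)]\ge0$, so (20) gives $\mathcal Dw_k\ge0$. If $p_k(t)>0$, then $t_m+W<t<t_m+3W$. At each of the times $t-B$, $t$ and $t+1$ we then have $\chi_m=1$ and, by (21),

$$U_k\ge1+e^{-0.1}\cos(0.3\pi)-O(1/B)>3/2.$$

So $w_k=1$ at all three times.

*Proof of (b).* For $w$, only coordinates with $t_m<t+1$ matter. For these, $U_k(t)-U_k(t-B)$ and $U_k(t+1)-U_k(t)$ are $O(e^{-\nu(t-t_m)}/B)$. Since $\phi'$ is Lipschitz and $\mathcal DU_k=0$,

$$\mathcal D[\phi(U_k)](t)=O\big(e^{-2\nu(t-t_m)}/B^2\big).$$

Both bounds sum geometrically over $m$, because $\nu W=1/30$. The variation of the ramps contributes $O(B/W)=O(B^{-2})$ in $O(1)$ coordinates. This proves (b) for $w$.

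For $p$, only $O(1)$ coordinates matter. By (21), $-B\omega\equiv4\omega+O(B^{-3})$ modulo $2\pi$. Taylor's theorem gives

$$\zeta(u+\omega)-\tfrac34\zeta(u)-\tfrac14\zeta(u-B\omega)=O(B^{-2}),$$

since the first-order terms cancel. The other factor of $p_k$ is $1/W$-Lipschitz, so (20) bounds $\mathcal Dp$. The increment bound follows from $\omega=O(1/B)$.

*Proof of (c).* Both terms vanish if $t\le t_m$. Otherwise, since $\omega B'=\pi+O(1/B)$,

$$(1-\lambda)U_k(t)+\lambda U_k(t-B')\le1+|1-2\lambda|+O(1/B)\le1.4.$$

By concavity, the left side of (c) is at most $\phi(1.4)=224/225$. ∎

### C. A Problem that Penalizes Large Steps

We prescribe a trajectory and then fit a convex function to it, as in performance estimation [16]. A fresh coordinate at each step, as in classical lower bounds [15], provides the necessary slack.

Let $\gamma\le10^{-3}$ be a small absolute constant. In the estimates for $g$ below, the constants $C$ do not depend on $\gamma$. Set

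$$\Lambda=\min\{n,B^3\}^{1/3},\quad H=\gamma\Lambda^2,\quad S=\gamma^2\Lambda,\quad\varepsilon=\sqrt{S/H},\quad Y=\varepsilon H=\gamma^{3/2}h.$$

Write points as $x=(\eta,\xi,y,r)$. Here $\eta\in\mathbb R^T$, the block $\xi$ has the wave coordinates with $t_m<T$, and $y,r\in\mathbb R$. Take $\psi=\frac12\|\cdot\|_2^2$ and the cone

$$\mathcal X=\Big\{x:\ \xi\ge0,\ \sum_k\xi_k\le\varepsilon y\Big\}.$$

For $v\ge0$, the optimality conditions give

$$\operatorname{Proj}_{\mathcal X}(\eta,v,0,r)=(\eta,(v-\mu)_+,\varepsilon\mu,r),\qquad\text{where }\sum_k(v_k-\mu)_+=\varepsilon^2\mu.\tag{22}$$

The unique solution $\mu=\mu(v)$ lies in $[0,\max_kv_k]$. It is convex in $v$, because its epigraph $\{(v,\mu):\sum_k(v_k-\mu)_+\le\varepsilon^2\mu\}$ is convex.

**The trajectory.** Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$, with $e_t=0$ for $t\le0$. Let $\sigma(t)=\min\{1,t_+/B^4\}$. For the nodes $i<n$ we prescribe

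$$\theta(t)=\big(e_t,\ \sigma(t)[Hw(t)+Sp(t)],\ 0,\ \sigma(t)Y\big).$$

By Lemma 4(a), the solution of (22) is $\mu=\sigma(t)H$. Therefore

$$\tilde x(t):=\operatorname{Proj}_{\mathcal X}\theta(t)=\big(e_t,\ \sigma(t)Sp(t),\ \sigma(t)Y,\ \sigma(t)Y\big).\tag{23}$$

Node $n$ will have $f_n=0$. Its trajectory is then $\theta^\circ(t)=\mathbb E\,\theta(t-G)$, where $G$ is the sum of two independent variables. One is geometric on $\{1,2,\dots\}$ with mean 4. The other equals $B'$ with probability $\lambda$ and 0 otherwise. In particular $\mathbb EG\le B$.

The nodes $i<n$ follow $\theta$ if, after averaging, they subtract

$$g(t)=-\mathcal D\theta(t)+\frac{\theta^\circ(t-B)-\theta(t-B)}{4(n-1)},\qquad0\le t<T.\tag{24}$$

**Estimates for $g$.** The $\eta$ block of $g(t)$ is $-e_{t+1}+\frac34e_t$ plus one quarter of a convex combination of earlier $e_s$. The $y$ block is zero. The $r$ block has magnitude at most $CY/\Lambda^3$. By (20), the $\xi$ block is $-\sigma(t+1)H\mathcal Dw(t)+\rho(t)$, where $\rho$ is the sum of three terms:

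1. The term containing $S\mathcal Dp$ has Euclidean norm at most $CS/B^2$.
2. The term due to the variation of $\sigma$ has entries at most $CH/B^3$ in magnitude. It vanishes for $t>B^4+B$, so by Lemma 4(d) it has $O(B)$ nonzero entries.
3. The last term of (24) has Euclidean norm at most $CH/n$. Indeed, by Lemma 4(b) and (d), the $\xi$ block of $\theta$ has increments of norm at most $CH/B$, and $\mathbb EG\le B$.

Hence $\|\rho(t)\|_\infty\le C\gamma/\Lambda$ and $\|g(t)\|_2\le2+C\gamma$. Together with (23), these estimates give

$$\langle g(s),\tilde x(t)\rangle=\langle g^\eta(s),e_t\rangle-\sigma(s+1)\sigma(t)HS\,\langle\mathcal Dw(s),p(t)\rangle+O(\gamma^3).$$

For $t\ge1$, the first term equals $3/4$ if $s=t$ and is at most $1/4$ otherwise. By Lemma 4(a), the subtracted term is nonnegative and vanishes if $s=t$. We can therefore fix $\gamma$ so that, for $0\le s<T$ and $1\le t<T$,

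$$\|g(s)\|_2\le3,\qquad\langle g(t),\tilde x(t)\rangle\ge\tfrac58,\qquad\langle g(s),\tilde x(t)\rangle\le\tfrac38\quad(s\ne t).\tag{25}$$

**The objective.** Let $f_n=0$, and for $i<n$ let

$$f_i(x)=\frac L3\max\Big\{0,\ r-y,\ \max_{0\le s<T}\langle g(s),x\rangle\Big\}.$$

These functions are convex and $L$-Lipschitz, with $x^*=0$ and $f^*=0$. By (23) and (25), $f_i$ has gradient $\frac L3g(t)$ at every positive multiple of $\tilde x(t)$, for $1\le t<T$. At the starting point we choose the subgradient $\frac L3g(0)$.

Projection onto a cone commutes with positive scaling. By induction, for *every* step size sequence, (1) produces

$$z_i(t)=-\tfrac L3\theta(t)\quad(i<n),\qquad z_n(t)=-\tfrac L3\theta^\circ(t),\qquad x_n(t)=\tfrac L3a(t-1)\operatorname{Proj}_{\mathcal X}\theta^\circ(t).$$

**The error of node $n$.** Consider the coordinates $y$ and $r$ of $\operatorname{Proj}_{\mathcal X}\theta^\circ(t)$. We have $r=Y\,\mathbb E\sigma(t-G)$. Convexity of $\mu$ gives $y\le\varepsilon H\,\mathbb E\sigma(t-G)=r$ at all times.

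For $t\ge2B^4$, Markov's inequality gives $r\ge(1-B^{-3})Y$. On the other hand, Lemma 4(c) and $\mu(v)\le\max_kv_k$ give

$$y\le\varepsilon\big(\tfrac{224}{225}H+S\big)\le\big(\tfrac{224}{225}+\gamma\big)Y.$$

Thus $r-y\ge Y/500$ at these times.

Let the steps be non-increasing, let $T\ge8B^4$, and put $\bar a=a(\lfloor T/2\rfloor)$. At least $T/4$ integers $t$ satisfy $2B^4\le t\le T/2$, and each has $a(t-1)\ge\bar a$. Since $f(x)\ge\frac{2L}9(r-y)$ everywhere,

$$f(\hat x_n(T))-f^*\ge c\,L^2h\,\bar a.\tag{26}$$

### D. A Problem that Penalizes Small Steps

On the same network, take $\mathcal X=[0,R]$, $\psi(x)=x^2/2$, and $f_i(x)=L'(R-x)$ for all $i$, where

$$L'=\min\Big\{L,\ \frac{RB}{128\,\bar aT}\Big\}.$$

Then $-z_n(t)/L'$ is the expected number of pairs with positive time visited by the backward walk from $(n,t)$. From any node, the walk crosses a link of delay $B$ within two moves with probability at least $1/16$. So for $t\le T$ this expectation is at most $32(T/B+1)\le64T/B$.

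It follows that $x_n(t)\le R/2$ for $T/2<t\le T$. Hence $\hat x_n(T)\le3R/4$ and

$$f(\hat x_n(T))-f^*\ge c\min\Big\{RL,\ \frac{R^2B}{\bar aT}\Big\}.\tag{27}$$

Since $Bh\le T$, the larger of (26) and (27) is at least $cRL\sqrt{Bh/T}$, whatever the value of $\bar a$. This proves the lower bound.

**Theorem 3:** Let $n\ge3$, $B\ge B_0$ and $T\ge8B^4$, and consider the network of Section IV-A. For every non-increasing sequence of positive step sizes, there are a problem with $\psi=\frac12\|\cdot\|_2^2$ in dimension $O(T)$ and a run of (1) on it such that

$$f(\hat x_n(T))-f^*\ge c\,RL\,\frac{B^{1/2}\min\{n,B^3\}^{1/4}}{\sqrt T}.$$

## V. COMMENTS AND IMPLICATIONS OF THE ANALYSIS

### A. Dual averaging, worst node

The network of Section IV has $N\le3$ and $M=\Theta(B)$. Theorems 1 and 3 therefore agree up to absolute constants once $T\ge(3B)^{12}$. For $n\le B^3$ the error grows as $n^{1/4}$ even though the graph is complete. For $n\ge B^3$ it saturates at $RLB^{5/4}/\sqrt T$. On this network, the factor $(n+b)^{3/2}/n$ of [2] is of order $n^2B^{3/2}$.

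A sharper mixing estimate would not close the gap. In our normalization, the argument of [1], [2] bounds the error by $MR^2/(\alpha T)$ plus $\alpha L$ times the disagreement of the $z_i$. For $n\ge B^3$, Lemma 4(a) and (c) show that our example has $\|z_1(t)-z_n(t)\|_2\ge cLB^2$ for $t\ge2B^4$. That argument can therefore give nothing better than $B^{3/2}/\sqrt T$. Inequality (18) replaces the dual disagreement $B^2$ by its geometric mean with the primal disagreement $B$, which yields the exponent $5/4$.

### B. Primal averaging

On the same network with $n\ge B^3$, consider reaching a small error $\epsilon$ at every node. Dual averaging needs $\Theta(B^{5/2}R^2L^2/\epsilon^2)$ iterations in the worst case. By Theorem 2, primal averaging needs only $O(BR^2L^2/\epsilon^2)$.

With constant steps, the two Euclidean methods coincide when $\mathcal X=\mathbb R^d$. The separation is thus caused by the constraint. It does not require conflicting data, since all the $f_i$ in Section IV-C share a minimizer.

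### C. Dual averaging with a final consensus phase

The loss can be repaired after the run. Use the step size of Theorem 2, and then apply $m=N\lceil\log_2n\rceil$ rounds of consensus to the outputs $\hat x_i(T)$, waiting $B+1$ steps per round. All entries of $P^m$ are at most $2/n$. By convexity, every node then has at most twice the average error, which is $O(RLN\sqrt{M/T})$. The additional time does not depend on $T$.

## VI. SUMMARY AND FUTURE WORK

Fixed delays do not affect the nodes of distributed dual averaging equally. On rapidly mixing networks, the average node loses at most a factor of order $B^{1/2}$. The worst node can lose a factor of order $B^{1/2}\min\{n,B^3\}^{1/4}$, and no more. Primal averaging avoids the additional loss, and a final consensus phase removes it.

Several questions remain open. We do not claim that the dependence on $N$ or the threshold $T\ge(NB)^{12}$ is sharp. Our upper bounds use a step size tuned to the horizon and a doubly stochastic matrix with $P_{ii}\ge1/2$. The lower bound keeps introducing new coordinates, so the exponent may be smaller in fixed dimension. Finally, random delays may damp the oscillations used in Section IV, and it would be interesting to know whether they thereby help the worst node.
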